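# Tempered Thompson Sampling under Time Trends: Lock-In with Three Treatments and the Worst-Case Delay with Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Tempered Thompson Algorithm of Caria et al. (2024) gives each of $k$ treatments probability at least $\gamma/k$. Suppose that it uses Beta priors, that success rates drift within an interval of length $R$ inside $(0,1)$, and that one treatment beats all others by at least $\Delta$ at every date. Does the algorithm find that treatment?

With $k\ge3$ it need not. For every $\gamma\in(0,1)$, there are $\Delta>0$ and a deterministic trend with time-varying gaps that, with positive probability, keep the best treatment's share near the floor forever. With $k=2$ and bounded updating lags, the worst-case expected number of mistakes is $\exp\{(1+o(1))\sqrt{8LR/\Delta}\}$ as $\Delta\to0$, where $L=\log((2-\gamma)/\gamma)$ and trends may react to past data. A deterministic decline attains half of this exponent. Waves of a large multiple of $\sqrt n$ participants permit permanent failure with two treatments as well. (JEL: C11, C44, C93)

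## 1. Introduction

Field experiments last for months, during which labor markets and applicant pools change. Under fixed assignment probabilities, a trend enters every treatment's sample mean with the same weights. Under adaptive assignment it does not. A treatment that is better at every date can then fail to look better in the pooled data, which is Simpson's paradox.

Caria et al. (2024) mix Thompson (1933) sampling with a share $\gamma$ of equal randomization. They prove that, with stationary outcomes, the remaining share eventually goes to the best treatment. Their Appendix B.8 suggests that the algorithm also performs well without stationarity, and their Appendix B.4 argues that wave size is irrelevant in large samples. This paper studies the mildest kind of non-stationarity, in which *the best treatment never changes*. The floor keeps fresh data arriving on every treatment, so any one episode of confounding is eventually diluted. The question is whether the algorithm can keep generating new confounding.

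The first contribution is to show that it can, as soon as there are three treatments. For any $\gamma\in(0,1)$, a deterministic trend of arbitrarily small amplitude can, with positive probability, lock the algorithm onto a treatment that is inferior at every date (Theorem 1). This holds even if the posterior is updated after each participant. The gaps between treatments are small and vary over time.

The second contribution is a sharp account of the damage with two treatments and bounded updating lags (Theorem 2). The worst-case number of mistakes is exponential in $\Delta^{-1/2}$, with an explicit constant in the exponent. Under parallel trends, worst-case regret over $T$ participants, net of the cost of tempering, is of exact order $T/\log^2T$.

The third contribution concerns waves. Two-treatment mistakes are finite in number if the lag after $n$ participants is $o(\sqrt n)$. This order cannot be improved (Theorem 3).

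*Related Literature.* That drift biases adaptive trials is well known (Thall, Fox, and Wathen 2015). Drift with constant gaps is the stochastically constrained regime of Wei and Luo (2018). Zimmert and Seldin (2021) obtain logarithmic regret there using importance weights, and show by simulation that Thompson sampling can have almost linear regret. Kim (2026) reports simulated failures with ten arms and large batches. Zierahn et al. (2026) study best-arm identification under common shifts.

The closest formal result is due to Qin and Russo (2022). They give a counterexample for Thompson sampling that ignores a changing context, and propose a deconfounded version. Their example has no floor, and sampling of one arm stops. Here every treatment is sampled at a linear rate. Kuang and Wager (2021) analyze Thompson sampling with small stationary gaps.

The proofs use three standard tools: Welford's (1962) recursion, the ODE method (Benaïm 1999), and the convex potential of a random utility model (Hofbauer and Sandholm 2002).

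*Roadmap.* Section 2 describes the setting. Section 3 states and discusses the results. Section 4 concludes. Appendix A contains the proofs.

## 2. Trends and Treatment Assignment

### 2.1. Trends

Let $\mathcal F_n$ be the history after $n$ participants. Participant $n+1$ receives a treatment $D_{n+1}\in\{1,\dots,k\}$. Given $\mathcal F_n$ and $D_{n+1}=d$, the outcome $Y_{n+1}$ is Bernoulli with mean $\theta_n^d$. Fix $0<\theta_-<\theta_+<1$ and let $R=\theta_+-\theta_-$.

**ASSUMPTION 1 (A dominant treatment).** *Each $\theta_n^d$ is $\mathcal F_n$-measurable and lies in $[\theta_-,\theta_+]$. For some $\Delta>0$, $\theta_n^1\ge\theta_n^d+\Delta$ for all $n$ and all $d\ne1$.*

Such a sequence is called a *trend*. For $k=2$, a trend is *parallel* if $\theta^1_n-\theta^2_n=\Delta$ for all $n$.

### 2.2. Treatment Assignment Algorithm

Fix $\gamma\in(0,1)$ and put $\varepsilon=\gamma/k$. The experimenter treats the success rates as constant and gives them independent Beta priors. Let $p_n^d$ be her posterior probability that $d$ is best, given the first $n-h_n$ outcomes. The deterministic *lag* $h_n\ge0$ reflects waves and measurement delays. Participant $n+1$ receives $d$ with probability
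$$a_n^d=(1-\gamma)p_n^d+\varepsilon .$$
Write $q_n^d$ for the share of the first $n$ participants assigned to $d$, and $\bar Y_n^d$ for their mean outcome.

The prior enters the proofs only through Lemma A.1, which also holds for mixtures of Beta priors with bounded parameters. The results therefore apply within each stratum of the hierarchical model of Caria et al., provided that the hyper-prior has bounded support and $n$ counts that stratum's participants.

## 3. Results

### 3.1. Three or More Treatments

**THEOREM 1 (Lock-in).** *Let $k\ge3$, $h_n=o(\sqrt n)$ and $\xi>0$. There are $\Delta>0$ and a deterministic trend satisfying Assumption 1 such that, with positive probability,*
$$\limsup_n q_n^1\le\frac\gamma k+\xi\qquad\text{and}\qquad\liminf_n q_n^2\ge1-\gamma+\frac\gamma k-\xi .$$

Up to $\xi$, these are the limiting shares of a stationary experiment in which treatment 2 is best.

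### 3.2. Two Treatments

For $k=2$, measure *mistakes* by $W=\sum_{n\ge0}(1-p_n^1)$. Then $(1-\gamma)E[W]$ is the expected number of participants who receive the inferior treatment beyond those required by the floor. Let $L=\log((2-\gamma)/\gamma)$.

**THEOREM 2 (Worst-case delay).** *Let $k=2$ and let Assumption 1 hold.*

1. *If $h_n=o(\sqrt n)$, then for each $\Delta$, $E[W]$ is bounded uniformly over trends. If $h_n=O(n^b)$ with $b<1/2$, there is a constant $K$, independent of $\Delta$ and of the trend, such that*
$$E[W]\le K\Delta^{-K}\exp\sqrt{8LR/\Delta}.$$

2. *If lags are bounded, then as $\Delta\to0$,*
$$\sup_{\text{trends}}\log E[W]=(1+o(1))\sqrt{8LR/\Delta}.$$
*The same holds for the supremum over parallel trends. Over deterministic, non-increasing, parallel trends, the supremum is $(1+o(1))\sqrt{2LR/\Delta}$.*

3. *If lags are bounded, the supremum over $\Delta$ and over parallel trends of the excess regret $(1-\gamma)\Delta\,E\sum_{n<T}(1-p_n^1)$ is of exact order $T/\log^2T$.*

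### 3.3. Wave Size

**THEOREM 3 (Large waves).** *Let $k=2$. Suppose that the posterior is updated, using all outcomes so far, only at the dates $n_1=1$, $n_{t+1}=n_t+\lceil B\sqrt{n_t}\rceil$. For every sufficiently large $B$ and every $\xi>0$, there are $\Delta>0$ and a deterministic parallel trend, periodic in the wave number, such that $\limsup_n|q_n^1-1/2|\le\xi$ with positive probability.*

### 3.4. Discussion of the Theorems

The following account is informal. Take $k=2$, and let $a$ and $q$ be the current probability and the cumulative share of treatment 1. The evidence for treatment 1 grows on average at the rate
$$(a-q)\,u+a(1-a)\Delta ,$$
where $u$ is the current success rate minus the historical one. The trend acts only through $u$, so it has no effect when $a=q$. At that point the evidence rises, and so does $a$. Hence $a-q$ can cross zero only upward.

A trend can still stall learning by making the two terms cancel. Measure time by $\log n$. During a stall, the speeds of $\operatorname{logit}q$ and of the historical success rate must have a product of about $\Delta$. These two quantities can travel distances of at most $2L$ and $R$. A stall therefore lasts at most $\sqrt{2LR/\Delta}$, and there can be one stall for each sign of $a-q$.

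A large wave can jump over the barrier $a=q$. A third treatment offers a way around it. When that treatment deteriorates, the probability it loses can pass mostly to treatment 2. An upswing that follows at once is then credited mostly to treatment 2, and this can be repeated indefinitely.

## 4. Conclusion

A probability floor does not make pooled posteriors safe under drift, even when the best treatment is fixed. This supports using time controls or importance weights in the assignment rule itself.

The results have limits. They are asymptotic and do not show that the Jordan experiment was affected by trends. The failure probabilities in Theorems 1 and 3 may be very small. The default hyper-prior of Caria et al. has unbounded support and is not covered. Two questions remain open: whether lock-in can occur with $k\ge3$, constant gaps and short lags, and the sharp constant in Theorem 2 over all deterministic trends.

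## Appendix A: Proofs

### A.1. Preliminaries

The constant $K$ may change from line to line. It and the constants in $O(\cdot)$ may depend on $\gamma,k,\theta_\pm$, the prior and the lags. In the constructions they may also depend on parameters already fixed.

**LEMMA A.1 (Posterior).** *Suppose that all $q_n^d\ge\varepsilon/2$ and that all $\bar Y_n^d$ lie in a fixed compact subset of $(0,1)$. Given $n$ outcomes, the posterior probability that $d$ is best*

*(a) is within $O(n^{-1/2})$ of its value under independent $N(\bar Y_n^j,\ \bar Y_n^j(1-\bar Y_n^j)/(nq_n^j))$ posteriors;*

*(b) is at most $Ke^{-nx^2/K}$ if another sample mean exceeds $\bar Y^d_n$ by $x>0$.*

*Proof.* The Beta$(\alpha,\beta)$ distribution function at $t$ is $P((1-t)G\le tG')$, where $G,G'$ are independent gamma variables. Here $\alpha$ and $\beta$ are of order $n$. By the Berry–Esseen theorem this probability equals
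$$\Phi\Big(\frac{t(\alpha+\beta)-\alpha}{\sqrt{(1-t)^2\alpha+t^2\beta}}\Big)+O(n^{-1/2}).$$
By the mean value theorem,
$$\Phi(\lambda z)=\Phi(z)+O(n^{-1/2})\quad\text{if }\lambda\ge1/K\text{ and }\lambda=1+O\big((1+|z|)/\sqrt n\big).\tag{1}$$
So each posterior is within $O(n^{-1/2})$ of the stated normal law in Kolmogorov distance. Given all other coordinates, the event that $d$ is best is a half-line or empty. The errors therefore add, which proves (a).

Part (b) holds because Beta$(\alpha,\beta)$ is sub-Gaussian with variance proxy $1/(4(\alpha+\beta+1))$ (Marchal and Arbel 2017). Both bounds are uniform over bounded prior parameters, so they survive mixing. ∎

**LEMMA A.2 (Noise).** *Take a fixed number of martingales $M$ with $M_0=0$ and increments bounded by 2. There is a random $n_*$ with $P(n_*>n)\le Ke^{-n^{1/12}/K}$ such that, for $n_*\le i<j$,*
$$|M_i|\le i^{2/3},\qquad|M_j-M_i|\le i^{-1/4}(j-i)+i^{1/3},\qquad\sum_{n=i}^{j-1}\frac{M_{n+1}-M_n}{n}=O(i^{-1/3}).$$

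*Proof.* For the first bound, use Azuma's inequality. For the second, apply the maximal inequality to the supermartingales $\exp\{\pm t(M_j-M_i)-2t^2(j-i)\}$ with $t=i^{-1/4}/2$. Sum both failure probabilities over $i$. The third bound follows from the first by summation by parts. ∎

Every history of length $n_0$ has probability at least $(\varepsilon\min\{\theta_-,1-\theta_+\})^{n_0}$. The constructions may therefore start at a large date $n_0$ from any interior shares and sample means, up to $O(1/n_0)$. For martingales started at $n_0$, the bounds of Lemma A.2 hold from $n_0$ onward with conditional probability tending to one.

### A.2. Proof of Theorem 1

Give all treatments $d\ge4$ the constant rate $\theta_-$. Until Step 5, $d$ ranges over $\{1,2,3\}$. Let $m^*=(\theta_-+\theta_+)/2$ and
$$\Sigma=\Big\{a\in\mathbb R^3:\ a_d>\varepsilon,\ \sum_da_d=3\varepsilon+1-\gamma\Big\}.$$
For $q\in\Sigma$, $m\in(0,1)$ and $z\in\mathbb R^3$, take independent $X_d\sim N(z_d,m(1-m)/q_d)$, and put
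$$a_d(z)=\varepsilon+(1-\gamma)P(X_d=\max_jX_j).$$
Step 5 shows that, on the time scale $\sqrt n$, the rescaled sample means follow
$$\dot z_d=\frac{a_d(z)}{q_d}\,(\theta^d-m),\tag{2}$$
with $(q,m)$ frozen. Vectors $z$ that differ by a constant are identified, and $\|z\|=\max_dz_d-\min_dz_d$. The *lead* is $z_2-\max(z_1,z_3)$.

*Step 1: Recessions.* Let the rates $\theta^d<m$ be constant. Define $a^\circ_d=\chi q_d/(m-\theta^d)$, with $\chi>0$ chosen so that $\sum a_d^\circ=\sum q_d$. Suppose that $a^\circ\in\Sigma$. The function
$$V(z)=(1-\gamma)E\max_dX_d-\sum_d(a_d^\circ-\varepsilon)z_d$$
is strictly convex modulo constants and has gradient $a(z)-a^\circ$. It satisfies $\|z\|/K\le V(z)\le\|z\|+K$. Along (2),
$$\dot V=-\chi\sum_d(a_d(z)-a_d^\circ)^2/a_d^\circ .$$
Hence $z$ converges to the unique solution of $a(z)=a^\circ$, uniformly over bounded starting sets.

By convexity, $|\nabla V|$ is bounded below outside a bounded set. So there are $c_0,K_0>0$, locally uniform in $(q,m,\theta)$, such that a recession of length $J$ maps $\{\|z\|\le c_0J\}$ into $\{\|z\|\le K_0\}$.

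Equal rates give $a^\circ=q$. Let $z^\circ$ denote the solution of $a(z)=q$. It is continuous in $(q,m)$.

*Step 2: Target shares.* Let $a^+=(\varepsilon,\ \varepsilon+1-\gamma,\ \varepsilon)$. There is $q^*\in\Sigma$, within $\xi/2$ of $a^+$, with $q_1^*>q_3^*$ and such that, at $(z^\circ,q^*,m^*)$,
$$P(X_3>X_2>X_1)/q_2^*>P(X_3>X_1>X_2)/q_1^* .\tag{3}$$
To see this, let $q_1=q_3\downarrow\varepsilon$. Then $z_1^\circ=z_3^\circ$ and $z_2^\circ-z_1^\circ\to\infty$. The normal variables $X_1-X_2$ and $X_3-X_2$ have the same law and correlation at most $1/2$, so $P(X_1>X_2\mid X_3>X_2)\to0$. This gives (3), which persists when $q_1$ is raised slightly at the expense of $q_2$.

*Step 3: Boom and recession rates.* Fix $\kappa>0$ such that $a^-=q^*+\kappa(q^*-a^+)\in\Sigma$, and put $r_d^\pm=a_d^\pm/q_d^*$. Then
$$r_1^+<r_3^+<r_2^+,\qquad r_d^-+\kappa r_d^+=1+\kappa .$$
Let $(\omega_1,\omega_2,\omega_3)=(\omega,\omega+\iota,\omega)$, and define
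$$\theta^{d,+}=m^*+\omega_d/r_d^+,\qquad\theta^{d,-}=m^*-\kappa\omega_d/r_d^- .$$
Fix $\omega>0$ so small that, for $\iota=0$, these rates and $m^*\pm\omega$ lie in $(\theta_-,\theta_+)$. For $\iota=0$, treatment 1 is strictly best under both sets of rates, and the recession has $a^\circ=a^-\in\Sigma$ at $(q^*,m^*)$. Fix $\iota>0$ so small that the rates stay in range, treatment 1 stays strictly best, Step 1 applies with the same $c_0,K_0$, and $\kappa\iota\le c_0/4$.

As the lead grows, $a(z)\to a^+$. So there is $\Lambda$ such that the boom velocities $\dot z_d$ are within $\iota/4$ of $\omega_d$ whenever the lead is at least $\Lambda$ and $(q,m)$ is near $(q^*,m^*)$. In such a boom the lead grows at rate at least $\iota/2$, and $\|z\|$ grows at rate at most $3\iota/2$.

*Step 4: The switch.* At $(q^*,m^*)$, run three phases.

1. Use the rates $(m^*-\omega,\ m^*-\omega,\ m^*-\omega)$. This brings $\{\|z\|\le K_0\}$ as close to $z^\circ$ as desired.
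2. Use $(m^*,\ m^*,\ m^*-\omega)$. This fixes $z_1$ and $z_2$ and lowers $z_3$ as far as desired.
3. Use $(m^*+\omega,\ m^*+\omega,\ m^*-\omega)$.

In the third phase, $z_2-z_3$ increases at a rate bounded below, and $\dot z_2-\dot z_1=\omega(a_2/q_2^*-a_1/q_1^*)$. Up to an error $O(P(X_3>X_2))$, the bracket equals its value for $z_3=-\infty$. That value is increasing in $z_2-z_1$, and by (3) it is positive at $z_2^\circ-z_1^\circ$. The lead therefore tends to infinity if the first two phases are long enough.

Fix durations for which the switch maps $\{\|z\|\le K_0\}$ to leads above $\Lambda+1$. Now add $\Delta$ to $\theta^1$ throughout the switch. By continuity, the final lead still exceeds $\Lambda$ for small $\Delta>0$ and all $(q,m)$ in a neighborhood $\mathcal U$ of $(q^*,m^*)$. Take $\Delta$ so small that Assumption 1 holds in every phase. Take $\mathcal U$ of radius below $\xi/2$ and so small that Steps 1 and 3 apply on it.

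*Step 5: Repetition.* A cycle consists of a recession of length $J$, the switch, and a boom of length $\kappa J$. Its length is $\tau=(1+\kappa)J+O(1)$. For large $J$ and $(q,m)\in\mathcal U$, it maps $\{\|z\|\le c_0J\}$ into $\{\|z\|\le c_0J/2\}$.

During the boom the lead grows linearly, so $\int|a(z)-a^+|=O(1)$ there. Hence
$$\frac1\tau\int_0^\tau a_d(z)(\theta^d-\theta^{d,-})=\frac{\kappa}{1+\kappa}a_d^+(\theta^{d,+}-\theta^{d,-})+O(1/J)=x_d^*+O(1/J),\tag{4}$$
where $x_d^*=q_d^*(m^*-\theta^{d,-})$. Let $K_1/(2J)$ bound the norm of this error.

The map $(q,m)\mapsto(q_d(m-\theta^{d,-}))_d$ has a continuous inverse near $x^*$. Indeed, $m$ is the unique root above $\max_d\theta^{d,-}$ of
$$\sum_dx_d/(m-\theta^{d,-})=3\varepsilon+1-\gamma .$$
Fix $J$ so large that this inverse maps the ball $|x-x^*|\le2K_1/J$ into the interior of $\mathcal U$.

Define the trend by $n_{t+1}=n_t+\lfloor\tau\sqrt{n_t}\rfloor$, using at each date $n\in[n_t,n_{t+1})$ the rates of cycle time $(n-n_t)/\sqrt{n_t}$. Before $n_0$, use the boom rates. Put $x_d(n)=q_n^d(\bar Y_n^d-\theta^{d,-})$. Within cycle $t$, put $m=\bar Y^1_{n_t}$ and $z_d=\sqrt{n_t}(\bar Y_n^d-m)$.

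The induction hypothesis at $n_t$ is
$$\|z\|\le c_0J,\qquad|x(n_t)-x^*|\le K_1/J,\qquad|q^d_{n_t}-\varepsilon|+|\bar Y^d_{n_t}-\theta_-|\le n_t^{-1/4}\ \ (d\ge4).$$
Start from a history that satisfies it at a large $n_0$.

Under this hypothesis, the shares and $m$ are within $o(1)$ of a compact subset of $\mathcal U$, and shares change by $o(1)$ during the cycle. Treatments $d\ge4$ receive probability $\varepsilon$ up to an exponentially small error, by Lemma A.1(b). Lemma A.2 therefore preserves the third condition.

The increments of $z$ are $O(n_t^{-1/2})$. By Lemma A.1(a) and $h_n=o(\sqrt n)$, their conditional means equal $n_t^{-1/2}$ times the right side of (2), up to $o(n_t^{-1/2})$. By the inequalities of Azuma and Gronwall, two statements hold outside an event of conditional probability $Ke^{-n_t^{1/6}/K}$:

- $z$ follows (2) up to $o(1)$;
- the cycle average of $\mathbf 1(D=d)(Y-\theta^{d,-})$ equals the left side of (4) up to $o(1)$.

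The first statement preserves the bound on $\|z\|$. The second preserves the bound on $x$, because $x(n_{t+1})$ is a convex combination of $x(n_t)$ and that cycle average. The failure probabilities sum to less than one for large $n_0$. Thus, with positive probability, the shares stay within $\xi$ of $a^+$ forever. ∎

### A.3. Proof of Theorem 2: Upper Bounds

Drop the superscript 1 from $a_n,q_n,p_n$. Let $A_n=\mathbf 1(D_n=1)$, and let $m_n$ be the mean of the first $n$ outcomes. Define
$$C_n=\sum_{i\le n}(A_i-q_n)(Y_i-m_n)=nq_n(1-q_n)(\bar Y_n^1-\bar Y_n^2),\qquad c_n=C_n/n,$$
$$s_n=\sqrt{nq_n(1-q_n)m_n(1-m_n)},\qquad Z_n=C_n/s_n,\qquad y_n=a_n-q_n .$$
Let $F=\varepsilon+(1-\gamma)\Phi$. Under the conditions of Lemma A.1, both $s_n$ and $F(Z_n)$ have increments $O(n^{-1/2})$. That lemma and (1) then give
$$a_n=F(Z_n)+O\big((1+h_n)/\sqrt n\big).\tag{5}$$

Welford's recursion reads $C_{n+1}-C_n=\frac n{n+1}(A_{n+1}-q_n)(Y_{n+1}-m_n)$. Put $u_n=E[Y_{n+1}\mid\mathcal F_n]-m_n$ and $w_n=a_n(1-a_n)(\theta_n^1-\theta_n^2)$. Then
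$$g_n:=E[(A_{n+1}-q_n)(Y_{n+1}-m_n)\mid\mathcal F_n]=y_nu_n+w_n.\tag{6}$$

Assumption 1 weakens as $\Delta$ falls, so it suffices to treat small $\Delta$. Put $\eta=\Delta^3$ and $\beta=\varepsilon\Delta/8$, so that $w_n\ge4\beta$. Apply Lemma A.2 to the martingale parts of the counts, the successes and the finitely many sums below. Rescale them as needed, and truncate $q_n$ to $[\varepsilon/2,1-\varepsilon/2]$ in denominators.

Let $n_0=\max(2n_*,\bar n)$. Here $\bar n$ is deterministic and so large that $\bar n^{-1/6}\le\eta^4$ and the error in (5) is $O(\eta^4)$ for $n\ge\bar n$. If $h_n=O(n^b)$ with $b<1/2$, one can take $\bar n=\Delta^{-K}$. All dates below are at least $n_0$.

Up to $O(\eta^4)$, one has $q_n\in[\varepsilon,1-\varepsilon]$ and $m_n,\bar Y_n^d\in[\theta_-,\theta_+]$. With sums over $i\le n<j$, Lemma A.2 also gives
$$C_j-C_i\ge\sum(3\beta-|y_n|)-i^{1/3},\tag{7}$$
$$y_j=\frac ij(a_j-q_i)+\frac1j\sum(a_j-a_n)+O(\eta^4),\tag{8}$$
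$$m_j-m_i=\sum\frac{u_n}n+O(i^{-1/3}),\qquad\operatorname{logit}q_j-\operatorname{logit}q_i=\sum\frac{y_n}{nq_n(1-q_n)}+O(i^{-1/3}).\tag{9}$$

**LEMMA A.3 (Barrier).** *If $y_i\ge-\eta$, then $y_j\ge-2\eta$ for all $j\ge i$.*

*Proof.* Let $j$ be the first violation, and move $i$ to the last earlier date with $y_i\ge-\eta$. The increments of $y$ are $O(\eta^4)$, so $|y_n|\le2\eta\le\beta$ on $[i,j)$.

The claim is that $a_j\ge a_l-O(\eta^4)$ for every $l\in[i,j)$. This is clear if $Z_l<-1/\eta$. Otherwise put $z=\min(Z_l,1/\eta)$. By (7),
$$C_j-zs_j\ge C_l-zs_l+\big(2\beta-K\eta^{-1}l^{-1/2}\big)(j-l)-l^{1/3}\ge-l^{1/3}.$$
Thus $Z_j\ge z-O(l^{-1/6})$, and the claim follows from (5). Now (8) gives $y_j\ge(i/j)y_i-O(\eta^4)>-2\eta$, a contradiction. ∎

**LEMMA A.4 (Saturation).** *(a) Every interval $[i,i/\Delta^2]$ contains a date with $c_n\ge-\eta^2$. (b) If $c_i\ge2\eta^2$ and $|y_i|\le\beta$, then $c_j>\eta^2$ for all $j\ge i$.*

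*Proof.* Suppose that $c_n$ stays below $-\eta^2$, or stays above $\eta^2$, on $[i,j)$. Then $a_n$ is constant there up to $O(\eta^4)$, and (8) gives $y_n=(i/n)y_i+O(\eta^4)$.

If (a) failed, then (7) with $j=\lfloor i/\Delta^2\rfloor$ would give
$$C_j\ge-i+2\beta(j-i)-i\big(1+\log(j/i)\big)-i^{1/3}>0.$$
At a first violation $j$ of (b), it would give $C_j\ge2\eta^2i+\beta(j-i)-i^{1/3}>\eta^2j$. Both are contradictions. ∎

**LEMMA A.5 (Length of a stall).** *Let $\sigma\in\{-1,1\}$ and $i<j$. Suppose that $c_i\ge-\eta^2$, that $c_j\le\eta^2$, and that $\sigma y_n\ge-2\eta$ on $[i,j)$. Then, with $x=\max\{0,\sigma(m_i-m_j)\}$,*
$$S:=\log(j/i)\le\sqrt{2Lx/\Delta}+O(1).$$

*Proof.* Let $\varphi(y)=1/(\sigma y+3\eta)$ for $\sigma y\ge-2\eta$. Extend it to a positive function on $\mathbb R$ with $\varphi^{(r)}=O(\eta^{-1-r})$ for $r=0,1,2$. Define
$$H(C,s,q)=\int_0^C\varphi(F(t/s)-q)\,dt,\qquad G_n=H(C_n,s_n,q_n)/n .$$
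The conditions on $c_i$ and $c_j$ give $G_j-G_i\le O(\eta)$.

For every $Z$, $|\int_0^Z|F(z)-F(Z)|\,dz|\le1$. Therefore, with $\varphi$ and $\varphi'$ evaluated at $F(C/s)-q$,
$$H=C\varphi+O(s\eta^{-2}),\qquad\partial_qH=-C\varphi'+O(s\eta^{-3}),\qquad\partial_sH=\frac{H-C\varphi}s=O(\eta^{-2}).$$
In addition, $\partial_CH=\varphi$, $\partial_C^2H=O(\eta^{-2}/s)$, $\partial_C\partial_qH=O(\eta^{-2})$ and $\partial_q^2H=O(|C|\eta^{-3})$. Write $\varphi_n=\varphi(y_n)$. Taylor's formula and (5) yield
$$n(G_{n+1}-G_n)=\varphi_n(A_{n+1}-q_n)(Y_{n+1}-m_n)-c_n\big[\varphi_n+\varphi'(y_n)(A_{n+1}-q_n)\big]+O(\eta).$$

For $\sigma y\ge-2\eta$, one has $y\varphi=\sigma(1-3\eta\varphi)$ and $\varphi+y\varphi'=3\eta\varphi^2$. By (6), the conditional mean of the main term is thus
$$\sigma u_n+\varphi_n\big(w_n-3\eta\sigma u_n-3\eta\varphi_nc_n\big).$$
Since $c_j\le\eta^2$, Lemma A.4(b) shows that either $c_n<2\eta^2$ or $\sigma y_n>\beta$. In both cases $3\eta\varphi_nc_n\le K\Delta^2$. The bracket is therefore at least $(1-K\Delta)w_n$.

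Divide by $n$ and sum over $[i,j)$. The martingale part is $O(\eta^{-2}i^{-1/3})=O(\eta)$. The two identities in (9) then give
$$(1-K\Delta)\sum\frac{\varphi_nw_n}n\le x+K\eta(1+S),\qquad\sum\frac1{n\varphi_nq_n(1-q_n)}\le2L+K\eta(1+S).$$
Since $|y_n|\le2/\varphi_n$, the second bound implies $\sum|y_n|/n\le K(1+\eta S)$. Moreover,
$$\sqrt{w_n/(q_n(1-q_n))}\ge\sqrt\Delta\,(1-K|y_n|).$$
The Cauchy–Schwarz inequality now gives
$$\sqrt\Delta\,\big(S-K(1+\eta S)\big)\le(1+K\Delta)\sqrt{\big(x+K\eta(1+S)\big)\big(2L+K\eta(1+S)\big)} .$$
This shows first that $S=O(\Delta^{-1/2})$. Substituting that bound back gives the claim. ∎

*Completion of the upper bounds.* By Lemma A.4(a), choose $i_0\in[n_0,n_0/\Delta^2]$ with $c_{i_0}\ge-\eta^2$. Let $\tau$ be the first date from $i_0$ onward with $y_\tau\ge-\eta$. On $[i_0,\tau)$, one has $a_n\le1-\varepsilon-\eta/2$, and hence $c_n\le\eta^2$. Lemma A.5 with $\sigma=-1$ gives
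$$\log(\tau/i_0)\le\sqrt{2LR/\Delta}+O(1).$$

Next choose $i_1\in[\tau,\tau/\Delta^2]$ with $c_{i_1}\ge-\eta^2$. By Lemma A.3, Lemma A.5 with $\sigma=1$ applies to every $j>i_1$ with $c_j\le\eta^2$. Consequently $c_n>\eta^2$ for all
$$n>T^*:=Kn_0\Delta^{-4}\exp\big(2\sqrt{2LR/\Delta}\big).$$
Lemma A.1(b) gives $W\le2T^*+K\eta^{-4}$. Since $E[n_*]\le K$, part 1 follows.

For a non-increasing parallel trend, $m_j-m_i\le\Delta+O(\eta^4)$ whenever $i<j$. Then $\log(\tau/i_0)=O(1)$, which halves the exponent. This gives both upper bounds in part 2.

For part 3, bound the regret by $\Delta T$ if $\Delta\le32LR/\log^2T$. Otherwise part 1 bounds it by $K\sqrt T\log^KT$. ∎

### A.4. Proof of Theorem 2: Lower Bounds

Lags are now bounded and trends are parallel. Equation (6) becomes
$$g_n=y_nU_n+q_n(1-q_n)\Delta,\qquad U_n:=\theta_n^2+(1-q_n)\Delta-m_n=u_n+O(\Delta).\tag{10}$$
Fix a small $\xi>0$, and put
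$$L'=L-2\xi,\qquad R'=R-4\xi,\qquad S=\sqrt{2L'R'/\Delta},\qquad\rho=2L'/S,\qquad v=R'/S .$$
Then $\rho v=\Delta$, and both factors are of order $\sqrt\Delta$.

Choose $n_0$ large and then $\Delta$ small; $o(1)$ refers to these limits. Work on the event that the bounds of Lemma A.2 hold from $n_0$. All estimates are made up to the first exit from the region
$$|\operatorname{logit}q_n|\le L-\xi,\qquad\theta_-+\xi\le m_n\le\theta_+-\xi ,$$
and they will show that no exit occurs.

**LEMMA A.6 (Tracking).** *Suppose that $Z_i=O(1)$ and that $g_n=\lambda_n(a_n^*-a_n)$ on $[i,j)$. Here $\lambda_n\ge n^{-1/20}/2$, and $a_n^*=q_n+o(1)$ has increments $O(1/n)$. Let $z_n^*=F^{-1}(a_n^*)$. Then $Z_n=O(1)$ on $[i,j]$, and $|Z_n-z_n^*|\le2n^{-1/10}$ on $[i+i^{4/5},j]$. If $|Z_i-z_i^*|\le i^{-1/10}$, the last bound holds on all of $[i,j]$.*

*Proof.* Put $e_n=C_n-(z_n^*+n^{-1/10})s_n$. The subtracted term has increments $O(n^{-1/2})$. When $e_n>0$, (5) gives $g_n\le-n^{-3/20}/K$. So if $e_n>0$ on $[l,l')$ with $l'\le2l$, Lemma A.2 gives
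$$e_{l'}\le e_l-(l'-l)\,l^{-3/20}/K+l^{1/3}.$$
An initial positive stretch starts at $O(\sqrt i)$ and ends within $O(i^{13/20})$ steps. Every later one starts at $O(1)$ and stays $O(n^{1/3})$. The lower bound is symmetric. ∎

The tracking errors, including those of the initial stretch, contribute $o(1)$ to the sums in (9).

*A deterministic decline.* Let $\mu(t)=\theta_+-2\xi-v\log t+20t^{-1/20}$. For $n_0\le n\le e^S$, set
$$\theta_n^2=(n+1)\mu(n+1)-n\mu(n),$$
and extend this sequence constantly on both sides. It is non-increasing because $t\mu(t)$ is concave.

Start with $m_{n_0}=\mu(n_0)$ and $\operatorname{logit}q_{n_0}=-L'$, up to $O(1/n_0)$, and with $Z_{n_0}=O(1)$. Then $m_n=\mu(n)+O(\Delta+n^{-1/3})$, so
$$U_n=-(1+o(1))(v+n^{-1/20}).$$
By (10), Lemma A.6 applies with $\lambda_n=|U_n|$ and $a_n^*=q_n+q_n(1-q_n)\Delta/|U_n|$. The increments of $a_n^*$ are $O(1/n)$ because $U_n^2\ge\Delta/K$. By (9),
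$$\operatorname{logit}q_n=-L'+\sum_{l=n_0}^{n-1}\frac{\Delta}{l|U_l|}+o(1)\in[-L'-o(1),\ L'+o(1)].$$
So no exit occurs, and $Z_n=O(1)$, until $e^S$.

*A responsive rise, then a decline.* For $n_0\le n<e^S$, put
$$\rho_n=\rho+n^{-1/20},\qquad a_n^*=q_n-q_n(1-q_n)\rho_n .$$
Start with $\operatorname{logit}q_{n_0}=L'$ and $m_{n_0}=\theta_-+2\xi$, up to $O(1/n_0)$, and with $|Z_{n_0}-z_{n_0}^*|\le n_0^{-1/10}$. Choose $\theta_n^2$ so that
$$U_n=\big(a_n^*-a_n-q_n(1-q_n)\Delta\big)/y_n .$$
Whenever no feasible value is prescribed, use any admissible one. By (10), the prescription gives $g_n=a_n^*-a_n$.

As long as the bound of Lemma A.6 holds, $y_n=-q_n(1-q_n)\rho_n(1+O(n^{-1/20}))$. Hence $U_n=\Delta/\rho_n+O(n^{-1/20})=o(1)$. The prescription is then feasible, and the lemma extends its bound to the next date.

Since $\sum_l(v-\Delta/\rho_l)/l=O(v\log(1/\rho))=o(1)$ and $\Delta S=o(1)$, (9) gives
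$$\operatorname{logit}q_n=L'-\rho\log n+o(1),\qquad m_n=\theta_-+2\xi+v\log n+o(1).$$
At $e^S$ these equal $-L'$ and $\theta_+-2\xi$, up to $o(1)$.

From then on, set $U_n=-v$. Lemma A.6 applies with $\lambda_n=v\ge e^{-S/20}$ and $a_n^*=q_n+q_n(1-q_n)\rho$. By (9), both quantities retrace their paths. So $Z_n=O(1)$ until $e^{2S}$.

*Completion of the lower bounds.* In both constructions, $1-p_n\ge1/K$ while $Z_n=O(1)$. The probability of the event is bounded below independently of $\Delta$. Thus $E[W]$ is at least a constant times $e^S$ in the first construction and $e^{2S}$ in the second. Letting $\xi\downarrow0$ completes part 2. For part 3, use the first construction with $S=\log T$, that is, with $\Delta=2L'R'/\log^2T$. ∎

### A.5. Proof of Theorem 3

Let $m^*=(\theta_-+\theta_+)/2$. In a wave with *coefficient* $\kappa$, set
$$\theta^2=m^*+\frac{\kappa\sqrt{m^*(1-m^*)}}{2B},\qquad\theta^1=\theta^2+\Delta .$$
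Suppose that $Z$ is bounded and that $(q,m)$ is near $(1/2,m^*)$. Apply Lemma A.1, (10) and Azuma's inequality. Outside an event of conditional probability $Ke^{-n^{1/6}/K}$, the wave averages of $A$ and $Y$ are within $o(1)$ of their means, and
$$Z\mapsto Z+B\,\frac{(F(Z)-q)U+q(1-q)\Delta}{\sqrt{q(1-q)m(1-m)}}+o(1).$$
For $\Delta=0$ and $m=m^*$, the limiting map is
$$z\mapsto z+\kappa\,\frac{F(z)-q}{2\sqrt{q(1-q)}}.\tag{11}$$

Put $f=F-1/2$, which is odd. Choose $z_0$ so large that $z_1=f(z_0)/f'(z_0)-z_0$ satisfies $z_1>z_0$ and $f'(z_1)/f'(z_0)<1/4$. For $\zeta\in(0,z_0]$, define
$$\kappa_1=-\frac1{f'(z_0)},\qquad\kappa_2=\frac{\zeta-z_1}{f(z_1)},\qquad\kappa_3=\frac{z_0-\zeta}{f(\zeta)} .$$
Their sum is negative at $\zeta=z_0$ and tends to $+\infty$ as $\zeta\downarrow0$. Choose $\zeta$ so that the sum vanishes.

Repeat the block of coefficients $\kappa_1,0,\dots,0,\kappa_2,\kappa_3$, which has $J$ zeros. These rates are feasible for large $B$ and small $\Delta$. At $q=1/2$, one block of the maps (11) sends
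$$z_0\to-z_1\to-\zeta\to-z_0 ,$$
and a second block returns to $z_0$. Call two blocks a cycle. Let $P(z,q)$ be its end point and $\bar a(z,q)$ its average assignment probability. Then $P(z_0,1/2)=z_0$ and $\bar a(z_0,1/2)=1/2$.

Along this orbit, the first wave of each block has $z$-derivative zero and $q$-derivative $1/f'(z_0)$. Hence, at $(z_0,1/2)$,
$$\partial_zP=0,\qquad\partial_z\bar a=O(1/J),\qquad\partial_q\bar a=f'(z_1)/f'(z_0)+O(1/J).$$
Also, $\Lambda=1+|\partial_qP|$ does not depend on $J$. Take $J$ large and then $\rho\in(0,\xi)$ small. On the box $|z-z_0|\le\Lambda\rho$, $|q-1/2|\le\rho$, one then has
$$|P-z_0|\le(\Lambda-\tfrac12)\rho,\qquad|\bar a-\tfrac12|\le\rho/2 .$$

By continuity, for small $\Delta>0$, large $n$ and $|m-m^*|\le2\Delta$, an actual cycle started in this box has three properties:

- it ends with $|Z-z_0|\le\Lambda\rho$;
- its share of treatment 1 is within $\rho$ of $1/2$;
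- its mean outcome is within $2\Delta$ of $m^*$, because the coefficients sum to zero.

The new values of $q$ and $m$ are convex combinations of the old values and these cycle averages. So all conditions hold again at the start of the next cycle. Start inside the box at a late cycle, so that the failure probabilities sum to less than one. Shares change by $o(1)$ within a cycle, and the theorem follows. ∎
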